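# No Free Lunch for Quantum Neural Networks with Random Fixed Layers: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum *No Free Lunch* (NFL) theorem limits how well a Haar-random unitary of dimension $d=2^N$ can be learned from $n$ training pairs. We ask whether it helps to know that the unitary is an instance of a given quantum neural network with $T$ unknown angles. We answer this exactly, for large $N$, when the network consists of single-qubit rotations with uniform angles, separated by known random brickwork circuits of depth at least $CN^4$. Given the exact outputs of $n<d$ Haar-random inputs, the optimal risk is zero if $T<2nd-n^2-1$. Otherwise, with high probability, it equals the NFL bound up to an error that can be made any inverse power of $d$ by increasing $C$. The same dichotomy holds for every nontrivial, randomly rotated family of mixed or entangled inputs, with a threshold given by the codimension of a commutant.

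---

A learner can generalise only by assuming something about its target. This is the content of the classical NFL theorem [1], and in practice the assumption is supplied by an architecture. The same is true in *quantum machine learning* (QML), where an unknown device is modelled by a *quantum neural network* (QNN): a circuit of known layout with adjustable parameters.

Poland, Beer and Osborne [2] determined what can be learned about a quantum device when nothing is assumed. For a Haar-random unitary and $n<d$ ideal training pairs, the average risk is at least $1-(n^2+d+1)/d(d+1)$. Later work treated entangled inputs [3], restricted access to the outputs [4], and minimal training sets [5]. These results concern an unrestricted target. They do not say whether the bound survives once the learner knows how the device was built.

For targets with structure, the known results are of two kinds. Generalisation bounds [6] and sample-complexity bounds [7] give the scaling with the number of gates, up to constants and logarithms. Rank computations give sharper predictions. Building on the theory of overparametrisation [8], Haug and Kim [9] showed that $n$ pairs constrain at most $2nd-n^2-1$ parameters. They observed numerically that trained overparametrised circuits follow the NFL curve. However, a rank is a local quantity. It does not decide whether distant parameters fit the same data, nor how well the best learner can predict when they do.

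Here we find the optimal learning curve for QNNs whose trainable rotations are separated by random circuits of sufficiently large polynomial depth, given exact data. The curve follows the NFL bound until the data impose more constraints than there are angles, and then drops to zero. The transition takes place between two consecutive values of $T$. It is an all-or-nothing phenomenon like those known in sparse regression [10], with the NFL bound in the role of "nothing". Our statements concern information, and we make no claim about efficient training.

***Preliminaries.***—We work with $N$ qubits, $d=2^N$, and the group $G=\mathrm{PU}(d)$ of unitaries up to phase. The Hilbert–Schmidt norm is $\|\cdot\|_2$, and $C$ denotes constants that may change from line to line.

The training inputs are density operators $\rho_1,\dots,\rho_n$ on $\mathbb C^d\otimes\mathbb C^r$. The device $U$ acts on the first factor, and $r=1$ is allowed. A *learner* is any measurable rule that takes exact classical descriptions of the pairs $(\rho_j,U\rho_jU^\dagger)$ and returns a channel $\Lambda$. Lower bounds for such learners also apply to learners holding physical copies, since copies can be prepared from descriptions. We call a learner *interpolating* if it returns a unitary that reproduces every pair. If $\Lambda$ has Kraus operators $K$, its *risk* is

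$$
R_U(\Lambda)=1-\int d\psi\,\langle\psi|U^\dagger\Lambda(\psi)U|\psi\rangle
=1-\frac{d+F(\Lambda,U)}{d(d+1)},\qquad F(\Lambda,U)=\sum_K|\operatorname{tr}U^\dagger K|^2 .\tag{1}
$$

For unitary $\Lambda$ this is the risk used in [2].

Let $\mathcal A\subseteq M_d(\mathbb C)$ be the unital $*$-algebra generated by the blocks $\langle a|\rho_j|b\rangle$, where $a,b$ run over a basis of $\mathbb C^r$. Let $\mathcal A'$ be its commutant. A unitary fixes every $\rho_j$ exactly when it belongs to $\mathcal A'$. Such unitaries form a subgroup $H\subseteq G$, so the data amount to the coset $UH$. This is a point of the manifold $M=G/H$, of dimension

$$D=d^2-\dim\mathcal A' .$$

We assume that the family is *nontrivial*, meaning $\mathcal A\neq\mathbb C1$. Then $\mathcal A$ contains a proper nonzero projection, which gives $D\ge 2d-2$.

We first put the NFL theorem in this language. Write $\mathcal A=\bigoplus_i M_{p_i}\otimes 1_{q_i}$, and let $K_{ii}$ be the diagonal blocks of $K$. For any channel,

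$$
\int_H F(\Lambda,h)\,dh=\sum_{K,i}\frac{\|\operatorname{tr}_{p_i}K_{ii}\|_2^2}{q_i}
\le\sum_i\frac{p_i}{q_i}\sum_K\|K_{ii}\|_2^2\le\sum_ip_i^2=\dim\mathcal A .
$$

Equality holds when $\Lambda$ is a unitary in $H$. A Haar-random $U$ is uniform on its coset, so its optimal average risk is

$$R_{\rm NFL}=1-\frac{d+\dim\mathcal A}{d(d+1)},\tag{2}$$

and every interpolating learner attains this value.

For $n<d$ generic pure inputs, $\mathcal A=M_n\oplus\mathbb C1_{d-n}$. Thus $\dim\mathcal A=n^2+1$ and $D=2nd-n^2-1$, and (2) is the bound of [2]. For generic pure inputs of Schmidt rank $r$ with $nr<d$, one replaces $n$ by $nr$ and recovers [3].

***The NFL theorem for quantum neural networks.***—A *brickwork step* applies independent Haar-random gates to the qubit pairs $(1,2),(3,4),\dots$ and then to $(2,3),(4,5),\dots$. Let $W_1,\dots,W_T$ be independent blocks of $L$ such steps. Let $X,Y,Z$ be the Pauli operators of the first qubit. Our QNN is

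$$U_\theta=e^{i\theta_TZ}W_T\cdots e^{i\theta_1Z}W_1 .\tag{3}$$

The device is $U_\theta$ with $\theta$ uniform on $(\mathbb R/\pi\mathbb Z)^T$. The training inputs are $V\rho_jV^\dagger$, where $V$ is one Haar-random unitary on the first factor. This includes independent Haar-random inputs, whose law is unchanged by $V$. The learner knows $V$ and every gate of every block. We collect these in the symbol $w$. Only $\theta$ is unknown.

**Theorem.** *For every $\alpha\ge1$ there is a constant $C_\alpha$ such that the following holds for all $N\ge C_\alpha$, $L\ge C_\alpha N^4$, $T\geq 1$, and every nontrivial training family.*

*(i) If $T<D$, then for almost every $(w,\theta)$ the data determine $\theta$.*

*(ii) If $T\ge D$, then with probability at least $1-d^{-\alpha}$ over $w$, every learner satisfies $\mathbb E_\theta R\ge R_{\rm NFL}-d^{-\alpha}$, and every interpolating learner satisfies $\mathbb E_\theta R\le R_{\rm NFL}+d^{-\alpha}$.*

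For $n<d$ Haar-random pure inputs we therefore have, with probability at least $1-d^{-\alpha}$,

$$
\boxed{\;\inf_{\text{learners}}\mathbb E_\theta R=
\begin{cases}
0,&T<2nd-n^2-1,\\[4pt]
1-\dfrac{n^2+d+1}{d(d+1)}\pm d^{-\alpha},&T\ge 2nd-n^2-1 .
\end{cases}\;}\tag{4}
$$

For example, let $T=\beta d^2$ with $0<\beta<1$. The possible devices then form a set of Haar measure zero. Even so, the optimal risk is asymptotically $1-(n/d)^2$ until $n/d=1-\sqrt{1-\beta}$, where it falls to zero. Before that point all interpolating learners perform equally well, so no rule for choosing among perfect fits gives an advantage.

At $T=D$ there are as many equations as unknowns, and generically only finitely many $\theta$ fit the data. Part (ii) says that these solutions are spread so evenly that listing them is of no use for prediction.

***Proof of the theorem.***—Since $V$ is known, we may regard $g_\theta=U_\theta V$ as the target and $g_\theta H\in M$ as the data. Put $g_{(0)}=V$ and $g_{(t)}=e^{i\theta_tZ}W_tg_{(t-1)}$. Then

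$$g_\theta^\dagger\,\partial_tg_\theta=iv_t,\qquad v_t=g_{(t-1)}^\dagger W_t^\dagger ZW_t\,g_{(t-1)} .$$

Let $\mathfrak m$ be the space of Hermitian matrices orthogonal to $\mathcal A'$, and let $P$ be the orthogonal projection onto it. Left translation by $g_\theta$ identifies $\mathfrak m$ with the tangent space of $M$ at $g_\theta H$. The Jacobian of $\theta\mapsto g_\theta H$ is then $J=(Pv_1,\dots,Pv_T)$.

*Part (i).* We combine the Clifford specialisation of [11] with a tangency argument of the kind used for tensor identifiability [12]. Define $v_t'$ like $v_t$, with $X$ in place of $Z$. We claim that for each $t$,

$$Pv_1,\dots,Pv_T,Pv_t'\ \text{ are linearly independent for almost all }(w,\theta).\tag{5}$$

Their Gram determinant is real analytic on a connected manifold, so one example suffices. Choose $D$ Pauli strings whose projections form a basis of $\mathfrak m$. At most $d-1$ nonidentity strings can commute pairwise, so two of them anticommute. Call these $Q_t$ and $Q'$. Since $T+1\le D$, we can label $T-1$ of the others $Q_s$, $s\ne t$.

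Pick Clifford unitaries $C_s$ with $C_s^\dagger ZC_s=Q_s$ for all $s$, and with $C_t^\dagger XC_t=Q'$. Set $V=C_0=1$, $\theta=0$ and $W_s=C_sC_{s-1}^\dagger$. Each $W_s$ fits in a block, because a Clifford unitary needs $O(N^2)$ two-qubit gates [13], each routed with $O(N)$ swaps. At this point $v_s=Q_s$ and $v_t'=Q'$, which proves (5).

Suppose now that a set of $(w,\theta)$ of positive measure admits some $\theta'\neq\theta$ with the same data. This condition is semialgebraic. By semialgebraic choice and cell decomposition [14], there is a nonempty open set on which $\theta'=\theta'(w,\theta)$ is continuously differentiable. After shrinking the set, (5) holds on it, and the last index $t$ with $\theta'_t\ne\theta_t$ is constant.

Write $f(w,\theta)=g_\theta H$, so that

$$f(w,\theta)=f(w,\theta'(w,\theta)).$$

Differentiating in $\theta$ shows that $E=\operatorname{im}\partial_\theta f(w,\theta)$ is contained in $\operatorname{im}\partial_\theta f(w,\theta')$. The two spaces are equal because $\dim E=T$. Differentiating in $w$ then gives, for every variation of $w$,

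$$(\partial_wf)(w,\theta)-(\partial_wf)(w,\theta')\in E .\tag{6}$$

Apply this to $W_t\mapsto e^{i\epsilon B}W_t$ with $B\in\operatorname{span}_{\mathbb R}(X,Y)$. This varies the last gate of $W_t$ that touches the first qubit. Let $\Gamma$ be the part of the circuit after the $t$-th rotation, which is the same for $\theta$ and $\theta'$. The left side of (6) is the tangent vector generated, by left multiplication, by $\Gamma\tilde B\Gamma^\dagger$, where

$$\tilde B=e^{i\theta_tZ}Be^{-i\theta_tZ}-e^{i\theta'_tZ}Be^{-i\theta'_tZ}.$$

The map $B\mapsto\tilde B$ is the difference of two distinct rotations of a plane, so it is invertible. Choose $B$ with $\tilde B=e^{i\theta_tZ}Xe^{-i\theta_tZ}$. Then (6) says that $Pv_t'\in\operatorname{span}(Pv_1,\dots,Pv_T)$, contradicting (5). This proves (i).

*Part (ii).* It suffices to treat $T=D$. Indeed, fixing $\theta_{D+1},\dots,\theta_T$ multiplies the target on the left by a fixed unitary. Undoing this factor turns any learner into a learner for the first $D$ layers with the same risk, and it preserves interpolation.

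Let $\xi,\xi'$ be Hermitian matrices of unit Hilbert–Schmidt norm, and put $\omega(g)=\operatorname{tr}(\xi'g\xi g^\dagger)$. Define signed measures on $M$ by

$$\mu(f)=\mathbb E_\theta\big[\omega(g_\theta)f(g_\theta H)\big],\qquad \bar\mu(f)=\int_G\omega(g)f(gH)\,dg .$$

With $\|\cdot\|$ the total variation norm and $\delta=d^{-2\alpha-3}$, we shall prove that

$$\mathbb E_w\|\mu-\bar\mu\|\le5\delta .\tag{7}$$

To see that this is enough, let $\xi_a$ be the normalised Pauli basis. Then

$$F(\Lambda,g)=\sum_{a,b}\operatorname{tr}\big(\xi_a\Lambda(\xi_b)\big)\operatorname{tr}\big(\xi_ag\xi_bg^\dagger\big).$$

In each of the $d^4$ terms, the first factor lies in $[-1,1]$ and depends only on $w$ and the data. Hence, for all learners at once, the average risks under the QNN prior and the Haar prior differ by at most $d^{-2}\sum_{a,b}\|\mu_{ab}-\bar\mu_{ab}\|$. By (7) this has mean at most $d^{-2\alpha}$. Markov's inequality and (2) give (ii).

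To prove (7) we treat low frequencies by Fourier analysis, in the manner of [15], and high frequencies through the Jacobian, whose use in mixing problems goes back at least to [16]. Alternating mixing and active segments also appear in the small-ball estimates of [17].

We use a theorem of Baer and Haah [18, Theorem 1.3]: one brickwork step has spectral gap greater than $2^{-53}$ in every finite-dimensional unitary representation $\pi$ of $\mathrm{SU}(2^N)$. For a block $W$ this gives

$$\Big\|\mathbb E\,\pi(W)-\int_G\pi(g)\,dg\Big\|_{\rm op}\le\eta:=(1-2^{-53})^L\tag{8}$$

in every such representation of $G$.

Give $G$ the Hilbert–Schmidt metric and $M$ the quotient metric. For an irreducible representation $\pi_\lambda$ of $G$, of dimension $d_\lambda$, we use the following notation.

- $x_\lambda$ is its Casimir eigenvalue divided by $d$. The smallest nonzero value is $2$, attained by the adjoint representation.
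- $\Pi_\lambda=\mathbb E_\vartheta\,\pi_\lambda(e^{i\vartheta Z})$ is the projector obtained by averaging one rotation, and $a_\lambda=\operatorname{tr}\Pi_\lambda/d_\lambda$.
- $m_\lambda$ is $d_\lambda$ times the dimension of the space of $H$-fixed vectors. It counts the modes of type $\lambda$ in $L^2(M)$.

Let $\mathcal K_u$ be the heat semigroup on $M$, normalised to multiply these modes by $e^{-ux_\lambda}$. Put $\tau=\operatorname{tr}(J^{\mathsf T}J)^{-1}$, with $\tau=\infty$ if the inverse does not exist. The supplementary material proves four estimates.

**Lemma 1.** $a_\lambda\le(1+x_\lambda/2)^{-1/2}$.

**Lemma 2.** *Let $\Theta(u)=\sum_\lambda m_\lambda e^{-ux_\lambda}$ and $\mathcal N(x)=\sum_{x_\lambda\le x}m_\lambda$. Then*

$$\Theta(u)\le2e^{D/2}(1+u^{-1/2})^D,\qquad \mathcal N(x)\le\min\Big\{8D^{2x},\;9^D\big(1+\sqrt{x/D}\big)^D\Big\}.$$

**Lemma 3.** *If $L\ge CN$ and $T\le D$, then for all fixed $V$ and $\theta$, and all $\Omega\geq 1$,*

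$$\mathbb P_W(\tau>\Omega)\le d^C\,\Omega^{-1/(CN^3)} .$$

**Lemma 4.** *If $T=D$, $\Omega\ge1$ and $u>0$, then for every $w$,*

$$\|\mu-\mathcal K_u\mu\|+\|\bar\mu-\mathcal K_u\bar\mu\|\le2\,\mathbb P_\theta(\tau>\Omega)+Cd^5\Omega\sqrt u .$$

The first two lemmas explain why $D$ angles are enough. At large $x$ there are at most $(Cx/D)^{D/2}$ modes, and $D$ rotations damp each by $(C/x)^{D/2}$. The powers of $x$ cancel, leaving the small factor $(C/D)^{D/2}$.

Choose $\Omega=e^{O(N^4)}$ so that the bound in Lemma 3 is at most $\delta$. Here and below, implied constants may depend on $\alpha$. Choose $u=e^{-O(N^4)}$ so that the last term in Lemma 4 equals $\delta$. Finally, take $C_\alpha$ so large that $\eta\le\sqrt u/14$. Then

$$\mathbb E_w\|\mu-\bar\mu\|\le3\delta+\sqrt S,\qquad S=\mathbb E_w\|\mathcal K_u(\mu-\bar\mu)\|^2_{L^2(M)},$$

where $M$ carries its invariant probability measure. It remains to show that $S\le\delta^2$.

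For a nontrivial irreducible representation $\pi_\kappa$, put

$$A_\kappa=\mathbb E_\theta\,\pi_\kappa(U_\theta)=\Pi_\kappa\pi_\kappa(W_D)\cdots\Pi_\kappa\pi_\kappa(W_1).$$

Consider the maps $\mathcal Q(B)=\Pi_\kappa B\Pi_\kappa$ and $\mathcal G(B)=\mathbb E\,\pi_\kappa(W)^\dagger B\pi_\kappa(W)$ on Hilbert–Schmidt space. By (8), $\mathcal G$ is within $\eta$ of the projector onto multiples of the identity. Hence $\|\mathcal{QGQ}\|_{\rm op}\le a_\kappa+\eta$, and

$$\frac{\mathbb E\operatorname{tr}A_\kappa^\dagger A_\kappa}{d_\kappa}=\frac{\langle\Pi_\kappa,(\mathcal{QGQ})^{D-1}\Pi_\kappa\rangle}{d_\kappa}\le(a_\kappa+\eta)^D .\tag{9}$$

By Plancherel's formula,

$$S=\sum_\lambda d_\lambda e^{-2ux_\lambda}\sum_e\mathbb E_w\Big\|\int\pi_\lambda(g)e\;d(\mu-\bar\mu)(gH)\Big\|^2,$$

where $e$ runs over an orthonormal basis of $H$-fixed vectors. Let $\mathrm{Ad}$ denote conjugation on $M_d(\mathbb C)$, and put $\pi=\mathrm{Ad}\otimes\pi_\lambda$. The vector inside the norm is the contraction with $\xi'$ of

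$$\Big(\mathbb E_\theta\,\pi(g_\theta)-\int_G\pi\Big)(\xi\otimes e).$$

The operator in brackets vanishes on the trivial components of $\pi$. On any other irreducible component $\kappa$ it acts as $A_\kappa\pi_\kappa(V)$. Averaging over $V$ with Schur's lemma and using (9) bounds the mean squared norm by $\max_\kappa(a_\kappa+\eta)^D$.

Each such $\kappa$ has $x_\kappa\ge2$. The triangle inequality for the generators of a tensor product gives $\sqrt{x_\lambda}\le\sqrt{x_\kappa}+\sqrt2$, so $1+x_\kappa/2\ge x_\lambda/4$. Lemma 1 now yields

$$S\le\sum_\lambda m_\lambda e^{-ux_\lambda}b_\lambda^D,\qquad b_\lambda=\min\{2^{-1/2},\,2x_\lambda^{-1/2}\}+\eta .$$

Let $y_j=144\cdot2^j$. By Lemma 2, the terms with $\sqrt{x_\lambda}\le y_0$ contribute at most $8D^{2y_0^2}(0.8)^D$. For $y_j<\sqrt{x_\lambda}\le2y_j$ we use $b_\lambda^D\le(4/y_j)^D+(2\eta)^D$. For large $N$, Lemma 2 gives

$$\mathcal N(4y_j^2)\Big(\frac4{y_j}\Big)^D\le\Big(\frac{36}{y_j}+\frac{72}{\sqrt D}\Big)^D\le2^{-D},\qquad(2\eta)^D\,\Theta(u)\le2\cdot2^{-D}.$$

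Also $\sum_{j\ge0}e^{-uy_j^2}\le2+\log(1/u)$. Altogether,

$$S\le8D^{2y_0^2}(0.8)^D+\big(4+\log(1/u)\big)2^{-D}.$$

Since $D\ge2d-2$ and $\log(1/u)=O(N^4)$, this is at most $\delta^2$ for large $N$. That proves (7) and the theorem. ∎

***Case study: finite precision and fully unknown circuits.***—We now relax two features of the model, in both cases for Haar-random pure inputs.

First, suppose the outputs are known only approximately. The lower bound in (ii) continues to hold, since a learner with exact data can degrade them. Recovery survives in the following form, proved in the supplementary material.

**Corollary 1.** *Take $N$ and $L$ as in the theorem. Let $1\le k\le n<d$, $T\le2nd-n^2-1$ and $1/d\le\gamma\le1$. Suppose $n+k$ inputs are known exactly and their outputs are known to trace distance $\varepsilon$, where*

$$\log(1/\varepsilon)\ge C'_\alpha N^4\,\frac{n}{k\gamma}.$$

*Then some learner has risk at most $\gamma$, with probability at least $1-3d^{-\alpha}$ over the blocks, angles and inputs.*

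With $k=\lceil n/N\rceil$ and $\gamma=1/N$, a precision of $O(N^6)$ bits per amplitude suffices. For $T=\beta d^2$, the limiting curve described after (4), including its jump, is therefore already present at this precision.

Second, suppose the device is a plain random circuit and the learner knows none of its gates.

**Corollary 2.** *Let $U$ consist of $\ell$ brickwork steps, with $N\ge C_\alpha$ and $1\le n<d$. If $\ell\ge C'_\alpha N^4nd$, every learner has average risk at least $R_{\rm NFL}-2d^{-\alpha}$. For any $\ell$, almost surely every $\ell$-step circuit that fits the exact data has risk at most $30N\ell/(nd)$.*

For the first claim, take $T=D$ and $L=\lceil C_\alpha N^4\rceil$ in (3). Each rotation is absorbed by a Haar-random gate, so $U_\theta$ has the law of $DL$ brickwork steps. Revealing the blocks and all later steps can only help the learner, and (ii) applies.

For the second claim, fix $U$. The unitaries $g=U^\dagger U'$, with $U'$ an $\ell$-step circuit, form a semialgebraic set of dimension at most $15N\ell$. The circuit $U'$ fits the data exactly when every input is an eigenvector of $g$. Consider those $g$ whose largest eigenvalue multiplicity is $m$. Their $n$-tuples of eigenvectors form a set of dimension at most $15N\ell+2n(m-1)$, inside a space of dimension $2n(d-1)$. So almost surely a fit has $d-m\le15N\ell/(2n)$. Since $|\operatorname{tr}g|\ge d-2(d-m)$, the risk (1) is at most $4(d-m)/d$. ∎

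The NFL bound thus becomes valid for random brickwork devices at depth $nd$, up to factors polynomial in $N$.

***Conclusions.***—For the QNNs (3), with uniform angles and exact data, the value of knowing the architecture is decided by comparing two integers. If the data have more dimensions than the network has angles, the device is determined. Otherwise the learner does essentially no better than against a Haar-random unitary.

The exact threshold is proved only for deep random blocks, and the constants are large. We do not claim it for shallow blocks or for architectures with symmetries. In the simulations of [9], which use a different ansatz, gradient descent reaches zero training error only when the number of parameters is about $D$ or more. For our networks that is the regime in which the architecture gives no advantage. We leave open whether an algorithm running in time polynomial in $d$ can recover $\theta$ just below the threshold.

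## Supplementary material

### Damping by one rotation: proof of Lemma 1

The generator $Z$ acts in $\pi_\lambda$ with eigenvalues $2k$, $k\in\mathbb Z$. Let $p(k)$ be the fraction of eigenvalues equal to $2k$. Then $p(0)=a_\lambda$, and $p$ is symmetric because $XZX=-Z$. The trace form of $\pi_\lambda$ is proportional to the Hilbert–Schmidt form, so

$$4\sum_kk^2p(k)=\frac{d\,x_\lambda\,\|Z\|_2^2}{d^2-1}\ge x_\lambda .\tag{10}$$

Next we show that $p$ is log-concave with no internal zeros. A homogeneous polynomial $\sum c_\nu z^\nu$ is called *denormalised Lorentzian* if $\sum c_\nu z^\nu/\nu!$ is Lorentzian. We need three published facts.

- Every Schur polynomial is denormalised Lorentzian [19].
- Setting two variables equal preserves this property [20, Lemma 4.8].
- In two variables, the property says that the coefficients are log-concave with no internal zeros [20, Proposition 4.2].

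Up to a shift and normalisation, $p$ is the coefficient sequence of $s_\lambda(y,\dots,y,z,\dots,z)$, with $d/2$ copies of each variable. The claim follows.

We finish with a known comparison for log-concave sequences [21]. Put $a=p(0)>0$. If $a=1$, then (10) gives $x_\lambda=0$ and we are done. Otherwise consider the probability distribution

$$q(k)=a\Big(\frac{1-a}{1+a}\Big)^{|k|},$$

whose variance is $(a^{-2}-1)/2$. On $k\ge0$ the ratio $p/q$ is log-concave and starts at $1$. So there is a $k_0$ such that $p(k)\ge q(k)$ exactly when $|k|\le k_0$. Then $\sum_k(k^2-k_0^2)(p(k)-q(k))\le0$, and the variance of $p$ is at most that of $q$. With (10) this gives $a^{-2}\ge1+x_\lambda/2$. ∎

### Counting modes on the data manifold: proof of Lemma 2

Split the Lie algebra of $G$ as $\mathfrak h\oplus\mathfrak m$, and let $e_i$ be an orthonormal basis of $\mathfrak m$. For $B\in\mathfrak m$, O'Neill's formula gives

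$$\mathrm{Ric}(B,B)=\sum_i\Big(\tfrac14\|[B,e_i]_{\mathfrak m}\|_2^2+\|[B,e_i]_{\mathfrak h}\|_2^2\Big).$$

The map $\operatorname{ad}B$ is antisymmetric and sends $\mathfrak h$ into $\mathfrak m$. Therefore

$$2d\|B\|_2^2=\|\operatorname{ad}B\|_2^2=\sum_i\Big(\|[B,e_i]_{\mathfrak m}\|_2^2+2\|[B,e_i]_{\mathfrak h}\|_2^2\Big).$$

It follows that $\mathrm{Ric}\ge d/2$, whatever the training family.

The Bérard–Gallot comparison theorem [22] states that a closed connected $D$-manifold with $\mathrm{Ric}\ge(D-1)c>0$ has heat trace at most that of the $D$-sphere of curvature $c$. Taking $c=d/(2(D-1))$ gives

$$\Theta(u)\le\sum_{k\ge0}\nu_k\exp\Big(-\frac{uk(k+D-1)}{2(D-1)}\Big),\qquad\sum_k\nu_kz^k=\frac{1+z}{(1-z)^D},$$

where $\nu_k$ is the dimension of the spherical harmonics of degree $k$.

The fraction in the exponent is at least $uk^2/(2D)\ge k\sqrt u-D/2$. Using $(1-e^{-\sqrt u})^{-1}\le1+u^{-1/2}$, we obtain the stated bound on $\Theta$. The fraction is also at least $uk/2$, so $\Theta(2\log D)\le8$. The two bounds on $\mathcal N$ follow from $\mathcal N(x)\le e^{ux}\Theta(u)$ with $u=2\log D$ and $u=D/x$. ∎

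### Conditioning of the Jacobian: proof of Lemma 3

The columns of $J$ are dependent, because changing one block moves all later columns. We therefore reveal them in order and follow an inverse trace, a potential familiar from [23].

*Moments of one column.* Fix $g\in G$ and let $v=g^\dagger W^\dagger ZWg$. Suppose $W$ has at least $L_0$ steps, where $L_0=O(N)$ is chosen so that the error in (8) is at most $d^{-8}$. Let $B$ be traceless and Hermitian with $\|B\|_2=1$. Under Haar measure, $\mathbb E\operatorname{tr}(Bv)^2=d/(d^2-1)$. By (8) the brickwork value differs from this by at most $d^{-7}$, so

$$1/d\le\mathbb E\operatorname{tr}(Bv)^2\le2/d .\tag{11}$$

Let $h$ be the norm of the projection of $v$ onto a fixed $k$-dimensional space of traceless Hermitian matrices, $k\geq1$. Then $\mathbb Eh^2\ge k/d$. Since $\|v\|_{\rm op}=1$, the gradient of $h^2$ on $G$ has norm at most $4h$. The first nonzero Laplace eigenvalue on $G$ is $2d$, so under Haar measure the Poincaré inequality gives

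$$\operatorname{Var}h^2\le8\,\mathbb Eh^2/d\le9k/d^2 .$$

Apply (8) to the second and fourth tensor powers of $\mathrm{Ad}$. It shows that passing to brickwork changes this variance by at most $5kd^{-6}$. Chebyshev's inequality then gives

$$\mathbb P\big(h^2<k/(2d)\big)\le40/k .\tag{12}$$

*A negative moment.* Consider the finite-dimensional space of real functions $f$ on $\mathrm U(4)$ that are bilinear in the matrix entries and their conjugates. For nonzero $f$ in this space,

$$\mathbb E|f|^{-1/16}\le C_0\,(\sup|f|)^{-1/16}\tag{13}$$

with an absolute constant $C_0\geq1$. To see this, cover $\mathrm U(4)$ by finitely many translates of the Cayley chart $(1+iB)(1-iB)^{-1}$, with $B$ Hermitian and $\|B\|_{\rm op}\le1$. In each chart $f\,|\det(1-iB)|^2$ is a polynomial of degree at most $8$. Its supremum is comparable to $\sup|f|$, by analyticity and equivalence of norms. The Brudnyi–Ganzburg inequality [24] says that a polynomial of degree $j$ on a convex body in $\mathbb R^m$ is smaller in modulus than $\epsilon$ times its supremum on at most a fraction $4m\epsilon^{1/j}$ of the body. Integrating this bound gives (13).

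Now take $f=\operatorname{tr}(Bv)$ with $B$ a unit vector of our $k$-dimensional space, so that $|f|\le h$. Condition on all but the last $L_0$ steps of $W$. These steps contain $\ell=O(N^2)$ gates, and by (11) the supremum of $f^2$ over them is at least $1/d$. Integrate the gates one at a time using (13), each time evaluating the integrated gate at a fixed global maximiser of $|f|$. This gives $\mathbb E|f|^{-1/16}\le C_0^\ell d^{1/32}$. With $s=1/(32\ell N)$, Jensen's inequality yields

$$\mathbb E\,h^{-2sN}\le C_0\,d^{sN}.\tag{14}$$

In particular, $h>0$ almost surely.

*Adding columns.* Let $J_m$ consist of the first $m$ columns of $J$. Put $\tau_m=d+\operatorname{tr}(J_m^{\mathsf T}J_m)^{-1}$, with $\tau_0=d$. Condition on $W_1,\dots,W_m$. Let $y=Pv_{m+1}$, and let $h$ be its distance from the span of $J_m$. The estimates above apply with $k=D-m\ge1$. Block inversion gives

$$\frac{\tau_{m+1}}{\tau_m}=1+\frac q{h^2},\qquad q=\frac{1+\|J_m^+y\|^2}{\tau_m},$$

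where $J_m^+$ is the pseudoinverse. Since $\|y\|^2\le d$ and $\|J_m^+\|_2^2=\tau_m-d$, we have $q\le d$ and $h^2\le d$. By (11), $\mathbb Eq\le2/d$.

On the event $h^2\ge k/(2d)$ we have $(1+q/h^2)^s\le1+2dq/k$. This event contributes at most $1+4/k$ to the mean of $(\tau_{m+1}/\tau_m)^s$. By Hölder's inequality, (12) and (14), its complement contributes at most

$$(40/k)^{1-1/N}\Big(\mathbb E\,(2d/h^2)^{sN}\Big)^{1/N}\le\frac{160}k\,C_0\,(2d^2)^s\le\frac Ck .$$

Here we used $k\le4^N$ and $s\le1/N$. Iterating over $m$,

$$\mathbb E\,\tau_T^s\le d\prod_{k=1}^D(1+C/k)\le d^{C}.$$

Since $\tau\le\tau_T$ and $s\ge1/(CN^3)$, Markov's inequality finishes the proof. ∎

### Smoothing: proof of Lemma 4

Let $\chi=\chi_0(\tau/\Omega)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Then $\chi$ is smooth on the torus of angles. Define $\mu'$ like $\mu$, with the extra weight $\chi$, so that $\|\mu-\mu'\|\le\mathbb P_\theta(\tau>\Omega)$.

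Let $B$ be traceless and Hermitian with $\|B\|_2=1$. Write $\partial_B$ for the derivative along the flow $e^{i\epsilon B}$ on $M$. Where $J$ is invertible, this vector field lifts to the torus as $\zeta=J^{-1}P(g_\theta^\dagger Bg_\theta)$. For smooth $f$, integration by parts gives

$$\mu'(\partial_Bf)=-\mathbb E_\theta\big[\operatorname{div}(\chi\omega\zeta)\,f(g_\theta H)\big].$$

Each $\partial_tv_s$ is either $0$ or $i[v_s,v_t]$, so $\|\partial_tJ\|_2\le2d^{3/2}$. On the support of $\chi$ we have $\|J^{-1}\|_2^2\le2\Omega$. Using $\partial_tJ^{-1}=-J^{-1}(\partial_tJ)J^{-1}$, we find there that

$$|\zeta|\le\sqrt{2\Omega},\qquad|\partial_t\zeta|\le Cd^{3/2}\Omega,\qquad|\partial_t\chi|\le Cd^{3/2}\sqrt\Omega,\qquad|\partial_t\omega|\le2 .$$

The divergence has $D\le d^2$ terms, so it is bounded by $Cd^4\Omega$. Integrating along the flow, left translation by $g\in G$ changes $\mu'$ by at most $Cd^4\Omega\operatorname{dist}(g,1)$ in total variation. It changes $\bar\mu$ by at most $2\operatorname{dist}(g,1)$, because Haar measure is invariant and $\omega$ is $2$-Lipschitz.

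Finally, $\mathcal K_u$ averages left translations over the heat kernel of $G$ at time $u/d$. As $G$ has nonnegative Ricci curvature, this kernel satisfies $\mathbb E\operatorname{dist}(g,1)^2\le2(\dim G)u/d\le2du$. The lemma follows, since $\mathcal K_u$ contracts total variation. ∎

### Finite precision: proof of Corollary 1

Take $V=1$, and define $P$ and $\tau$ from the first $n$ inputs $\phi_j=|\phi_j\rangle\langle\phi_j|$. The distance of one input vector from the span of the others is below $\epsilon$ with probability at most $d\epsilon^2$. The same holds for each overlap $|\langle\phi_1|\phi_j\rangle|$. So, with probability at least $1-d^{-\alpha}$, these overlaps and the least singular value of the matrix of input vectors are at least $d^{-O(1)}$. On this event, every Hermitian $B$ satisfies

$$\|PB\|_2\le d^{O(1)}\max_{j\le n}\|[B,\phi_j]\|_2 .\tag{15}$$

Indeed, let $\epsilon$ be the maximum on the right, and put $\beta_j=\langle\phi_j|B|\phi_j\rangle$. Then $\|(B-\beta_j)|\phi_j\rangle\|\le\epsilon$ and $|\beta_j-\beta_1|\,|\langle\phi_1|\phi_j\rangle|\le2\epsilon$. Hence $B-\beta_1$ has norm at most $d^{O(1)}\epsilon$ on the span of the inputs. Its compression to the orthogonal complement lies in $\mathcal A'$, which proves (15).

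Take $\Omega=e^{O(N^4)}$ as in the main text. The learner returns any $\theta'$ with $\tau(\theta')\le\Omega$ that fits all $n+k$ reported outputs to within $\varepsilon$. By Lemma 3, the true $\theta$ qualifies with probability at least $1-d^{-\alpha}$.

Let $\Phi(\theta')=(U_{\theta'}\phi_jU_{\theta'}^\dagger)_{j\le n}$. Where $\tau\le\Omega$, (15) shows that the derivative of $\Phi$ has least singular value at least $e^{-O(N^4)}$. Its second derivative is bounded by $d^{O(1)}$ everywhere. By Taylor's theorem we can cut the torus into $e^{O(N^4T)}$ cubes such that

$$\|\Phi(\theta'')-\Phi(\theta')\|_2\ge e^{-O(N^4)}|\theta''-\theta'|$$

whenever $\theta'$ and $\theta''$ share a cube and $\tau(\theta')\le\Omega$.

Call $\theta'$ a *candidate* if $\tau(\theta')\le\Omega$ and its first $n$ outputs are within $2\varepsilon$ of the true ones. The learner's answer is a candidate. Choose one representative candidate in each cube that contains any. This choice does not depend on the last $k$ inputs, and every candidate is within $e^{O(N^4)}\varepsilon$ of its representative.

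Suppose the answer has risk greater than $\gamma$. Let $\theta''$ be its representative, and put $g=U_\theta^\dagger U_{\theta''}$. For $C'_\alpha$ large, we have $1-|\operatorname{tr}g/d|^2\ge\gamma/2$. Moreover, each of the last $k$ inputs satisfies $\|(g-z)|\phi_j\rangle\|^2\le\varepsilon$ for some eigenvalue $z$ of $g$.

The first inequality implies that, for every eigenvalue $z$, at least $m=\lceil\gamma d/16\rceil$ eigenvalues of $g$ lie at squared distance at least $\gamma/4$ from $z$. The second says that $|\phi_j\rangle$ has weight at most $4\varepsilon/\gamma$ on their eigenvectors. A Haar-random state has weight at most $\epsilon$ on a fixed $m$-dimensional subspace with probability at most $(d\epsilon)^m$. For a fixed representative, each of the $k$ inputs therefore passes with probability at most

$$d\,(4d\varepsilon/\gamma)^m\le\varepsilon^{\gamma d/32}.$$

A union bound over representatives gives failure probability at most $e^{O(N^4T)}\varepsilon^{k\gamma d/32}$. Since $T\le2nd$, this is below $d^{-\alpha}$ when $C'_\alpha$ is large enough. ∎
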